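# The Price of Expressivity Beyond Stable ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayou et al. (2021) showed that a wide ReLU ResNet has bounded gradients and a universal infinite depth kernel when its scaling factors $\lambda_l$ are square summable. We determine what is possible without this condition when the activation can be chosen freely. Let $T_L=\sum_{l\le L}\lambda_l^2\to\infty$. For Lipschitz activations and blocks of any fixed depth, we give a necessary and sufficient condition for the correlation kernel to survive infinite depth. Survival forces the squared gradient to be at least $\exp\Gamma(\log T_L)$ for some nondecreasing $\Gamma$ with $\int^\infty t\,dt/\Gamma(t)<\infty$. Conversely, for every such $\Gamma$ we construct an activation that stays within this budget and whose normalized NNGP kernel and NTK have a universal limit on every compact set. In particular, an unscaled ResNet can be expressive with gradient growth $\exp\big(O((\log L)^2(\log\log L)^a)\big)$ if and only if $a>1$.

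## 1 INTRODUCTION

At infinite width, a random network is described by the covariance of its Gaussian process (NNGP) and by its Neural Tangent Kernel (NTK) (Daniely et al., 2016; Jacot et al., 2018). Depth tends to destroy these kernels. Correlations converge to a fixed point, and the output forgets the geometry of the inputs (Schoenholz et al., 2017; Joudaki and Hofmann, 2024).

Skip connections slow this process down. Yang and Schoenholz (2017) found that the gradient of an unscaled ResNet grows exponentially for ReLU, like $e^{\Theta(\sqrt L)}$ for tanh, and polynomially for suitable powers $y_+^\alpha$. In each case the correlation still converges to a fixed point. Doshi et al. (2023) and Alekseev (2026) extended the gradient analysis to normalization layers and their elementwise substitutes. Hayou et al. (2019) and Yu et al. (2026) proved that the ReLU NTK degenerates.

The known remedies put a depth dependent parameter in the architecture. One can shape the activation towards the identity (Zhang et al., 2022; Li et al., 2022), or scale the residual blocks. For ReLU, Hayou et al. (2021) proved that the gradient is bounded exactly when the squared scaling factors have bounded sum, and called such networks *Stable ResNets*. They also proved that the NNGP and NTK remain universal under uniform and decreasing scalings. Marion et al. (2022) and Hayou (2023) studied these scalings further.

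This leaves open whether square summability is needed, or only makes up for a poor activation. We answer the question for all Lipschitz activations.

- Expressivity does not need scaling. It holds exactly when the relative nonlinearity of the block is summable over dyadic scales (Theorem 1).
- Without square summability, expressivity forces gradient growth faster than $\exp(M\log^2T_L)$ for every $M$. This rules out all polynomial rates (Theorem 2).
- The obstruction is an integral test, and every rate that passes it is achieved (Theorem 3). The exponential growth of the ReLU ResNet can thus be improved to quasi-polynomial growth while restoring universality, and no further.

To our knowledge, earlier work gives neither a lower bound of this kind nor a fixed activation with a universal limit in an unscaled ResNet. We borrow the description of kernels by generating functions from Daniely et al. (2016) and Liang and Tran-Bach (2022). Summability criteria of the kind in Theorem 1 are classical for branching processes (Lindvall, 1974) and for compositions of maps of the disc (Benini et al., 2022). They suggested our argument, but we do not use them. All proofs are in the Appendix.

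## 2 RESNETS WITH GENERAL ACTIVATIONS

### 2.1 Setup and Notations

For $x\in\mathbb R^d$, $d\ge2$, consider
$$y_0(x)=W_0x+B_0,\qquad y_l(x)=y_{l-1}(x)+\lambda_l\,\mathcal F_l(y_{l-1}(x)).$$
The block $\mathcal F_l$ applies $k$ maps $y\mapsto W\phi_i(y)+B$ in the order $i=1,\dots,k$. The activations $\phi_i$ are non-constant and Lipschitz, and do not depend on $l$ or $L$. All parameters are independent centred Gaussians. Weights have variance $\sigma_w^2/\text{fan-in}$ and biases have variance $\sigma_b^2$, with $\sigma_w>0$ and $\sigma_b\ge0$. The model of Hayou et al. (2021) is $k=1$ with ReLU.

We take $0<\lambda_l\le\lambda_{\max}$ and write $h_l=\lambda_l^2$ and $T_L=\sum_{l\le L}h_l$. **Unless stated otherwise, $T_L\to\infty$.** The unscaled ResNet has $T_L=L$. Throughout, $Z$ is a standard Gaussian variable, and $x\neq0$ if $\sigma_b=0$.

### 2.2 The infinite width recursions

All our statements concern the standard infinite width recursions (Yang and Schoenholz, 2017; Yang, 2020; Hayou et al., 2021). Let $a_{ij}(q)$, $j\ge0$, be the coefficients of $\phi_i(\sqrt qZ)$ in the orthonormal Hermite basis. Set
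$$V_i(q)=\sigma_b^2+\sigma_w^2\sum_ja_{ij}(q)^2,\qquad P_{i,q}(z)=\frac{\sigma_b^2+\sigma_w^2\sum_ja_{ij}(q)^2z^j}{V_i(q)}.$$
With $q^{(0)}=q$ and $q^{(i)}=V_i(q^{(i-1)})$, the variance map and correlation map of a block are
$$V(q)=q^{(k)},\qquad P_q=P_{k,q^{(k-1)}}\circ\dots\circ P_{1,q^{(0)}}.$$
Each $P_q$ is a probability generating function (pgf). We write $v(q)=V(q)/q$ and
$$\chi(q)=\prod_{i=1}^k\sigma_w^2\,\mathbb E\,\phi_i'\big(\sqrt{q^{(i-1)}}Z\big)^2=v(q)P_q'(1).$$

Let $Q_l$ be the covariance kernel, with $Q_0(x,x')=\sigma_b^2+\sigma_w^2\,x\cdot x'/d$. Let $q_l=Q_l(x,x)$, and let $C_l$ be the correlation kernel. Put $\delta_l=h_lv(q_{l-1})$ and $g_l=h_l\chi(q_{l-1})$. Then
$$q_l=(1+\delta_l)q_{l-1},\qquad G_L(x):=\prod_{l=1}^L(1+g_l).\tag{1}$$
The quantity $G_L$ is the factor by which the second moment of the gradient grows between layer $L$ and layer $0$. For $k=1$ and ReLU it equals $\prod_l(1+\sigma_w^2\lambda_l^2/2)$, the product behind Proposition 1 of Hayou et al. (2021).

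If $\|x\|=\|x'\|$ and $z=C_0(x,x')$, then $C_l(x,x')=f_l(z)$, where $f_0(z)=z$ and
$$f_l=F_l\circ f_{l-1},\qquad F_l(z)=\frac{z+\delta_lP_{q_{l-1}}(z)}{1+\delta_l}.\tag{2}$$

For $k=1$, write $\phi=\phi_1$. For arbitrary inputs, the covariance and the NTK then satisfy $\Theta_0=Q_0$ and
$$Q_l=Q_{l-1}+h_l\Psi_{l-1},\qquad \Theta_l=(1+h_l\Psi'_{l-1})\Theta_{l-1}+h_l\Psi_{l-1}.\tag{3}$$
Here $\Psi_l=\sigma_b^2+\sigma_w^2\mathbb E[\phi(Y)\phi(Y')]$ and $\Psi_l'=\sigma_w^2\mathbb E[\phi'(Y)\phi'(Y')]$, where $(Y,Y')$ is centred Gaussian with covariance given by $Q_l$ on $\{x,x'\}$. The normalized NTK is
$$\bar\Theta_L(x,x')=\Theta_L(x,x')\big/\sqrt{\Theta_L(x,x)\Theta_L(x',x')}.$$

### 2.3 Universal kernels and collapse

A continuous kernel on a compact set $K$ is *universal* if its RKHS is dense in $C(K)$. Our negative results give much more than a failure of universality. All spheres below are centred at the origin.

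**Definition 1 (Collapse).** Kernels $H_L$ on a sphere *collapse* if $H_L(x,x')-H_L(u,u')\to0$ whenever $x'\ne\pm x$ and $u'\neq\pm u$.

Every continuous limit of a collapsing sequence, even along a subsequence, is constant.

## 3 EXPRESSIVE ACTIVATIONS

**Definition 2 (Total nonlinearity).** Let $\eta(q)=1-P_q'(0)$ and $\mathrm{NL}=\sum_{n\ge0}\eta(2^n)$.

For $k=1$, this is the relative error of the best linear fit at variance $q$:
$$\eta(q)=\min_{m\in\mathbb R}\frac{\sigma_b^2+\sigma_w^2\,\mathbb E\big(\phi(\sqrt qZ)-m\sqrt qZ\big)^2}{\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2}.$$
The number $\mathrm{NL}$ depends on neither the input nor the scaling.

**Theorem 1 (Dichotomy).**

(a) *If $\mathrm{NL}=\infty$, then $C_L$ collapses on every sphere. When $k=1$, so does $\bar\Theta_L$.*

(b) *If $\mathrm{NL}<\infty$, then on every sphere $C_L$ converges uniformly to a non-constant kernel. The limit is universal if $\sigma_b>0$ and some $\phi_i$ is not affine.*

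For ReLU, GELU and tanh, $\eta(q)$ has a positive limit, so no scaling with $T_L\to\infty$ avoids collapse. For $\phi(y)=y+\tanh y$ we have $\eta(q)=O(1/q)$. The unscaled ResNet with this activation and $\sigma_b>0$ therefore has a universal limit. Its growing variance shrinks the nonlinear part of later blocks, much as a decreasing scaling would. Its gradient, however, grows exponentially.

## 4 A LOWER BOUND ON THE GRADIENT

**Definition 3 (Admissible rate).** A nondecreasing function $\Gamma:[1,\infty)\to(0,\infty)$ is *admissible* if
$$\int_1^\infty\frac{t}{\Gamma(t)}\,dt<\infty.$$

By monotonicity, every admissible rate satisfies $\Gamma(t)/t^2\to\infty$.

**Theorem 2 (Price of expressivity).** *If $\mathrm{NL}<\infty$, there is an admissible $\Gamma$ such that, once $T_L$ is large enough,*
$$\min\{\log G_L,\ \log q_L\}\ \ge\ \Gamma(\log T_L).$$
*The rate and the threshold depend only on the block, $q_0$ and $\lambda_{\max}$. By Theorem 1, the bound holds whenever $C_L$, or $\bar\Theta_L$ when $k=1$, fails to collapse.*

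The idea is as follows. To keep $q_L$ small, the slope $v(q)$ must fall to roughly $1/T_L$. Changing $\log v$ by a small amount $\Delta$ across one dyadic scale requires nonlinearity of order $\Delta^2$. Doing all of this within $n$ scales costs at least a multiple of $(\log T_L)^2/n$, while the total budget $\mathrm{NL}$ is finite. Hardy's inequality turns this into the integral test.

**Corollary 1 (Necessity of square summability).** *Drop the assumption $T_L\to\infty$. Suppose that $C_L$, or $\bar\Theta_L$ when $k=1$, does not collapse on some sphere. If, for some input and some $M$, $G_L\le M(1+T_L)^M$ for infinitely many $L$, then $\sum_l\lambda_l^2<\infty$.*

The lower bound extends to factors that depend on the total depth, such as $L^{-\gamma}$ with $\gamma<1/2$, if non-degeneracy is required at every layer.

**Proposition 1 (Depth dependent scalings).** *Let $\lambda_{l,L}\le\lambda_{\max}$ and $T_L=\sum_{l\le L}\lambda_{l,L}^2\to\infty$. Let $f_{l|L}$ be the maps (2) of the network of depth $L$. If $\inf_L\min_{l\le L}f_{l|L}'(z)>0$ for some $z\in(0,1)$, then the conclusion of Theorem 2 holds.*

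As in Hayou et al. (2021), the output is not rescaled. Theorem 2 says that the forward and backward signals both grow. Their ratio may stay bounded, as it does for ReLU.

## 5 A MATCHING CONSTRUCTION

**Theorem 3 (Every admissible rate is achieved).** *For every admissible $\Gamma$ there is an odd, increasing, $1$-Lipschitz $\phi\in C^1(\mathbb R)$ with the following properties. Take $k=1$, any $\sigma_w,\sigma_b>0$, any bounded $(\lambda_l)$ with $T_L\to\infty$, and any compact $K\subset\mathbb R^d$. Then:*

(a) *$C_L$ and $\bar\Theta_L$ converge uniformly on $K^2$ to the same universal kernel;*

(b) *$\sup_{x\in K}\log G_L(x)\le\Gamma(\log T_L)$ for all large $L$.*

The activation has the form
$$\phi(y)=y\exp\big(-\tfrac12\psi(\log(1+y^2))\big),\tag{4}$$
where $\psi$ is concave and unbounded, and $\psi'\in L^2(0,\infty)$. For $\Gamma(t)\asymp t^2(\log t)^a$ with $a>1$, our choice satisfies $\psi(s)\asymp\sqrt{s/(\log s)^a}$ at infinity.

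**Corollary 2 (Unscaled ResNets).** *Let $\lambda_l\equiv1$ and $\sigma_b>0$. There is a block for which $C_L$ does not collapse and*
$$\log G_L=O\big((\log L)^2(\log\log L)^a\big)$$
*if and only if $a>1$. The same holds for $\bar\Theta_L$ among blocks with $k=1$.*

## 6 CONCLUSION

Square summability is not needed for expressivity. It is needed for expressivity together with gradients polynomial in $T_L$, whatever the Lipschitz activation and block depth. Outside the stable class, the best gradient growth is determined by an exact integral test.

The results concern infinite width networks at initialization, without normalization layers. The NTK statements are proved for one-layer blocks. Finite width and the NTK of deeper blocks remain open.

# Appendix

## A0 Mathematical preliminaries

We use three classical results.

- **(P1)** A continuous kernel $H$ on a compact set is universal if and only if $\iint H\,d\mu\,d\mu>0$ for every non-zero finite signed Borel measure $\mu$ (Sriperumbudur et al., 2011).
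- **(P2)** If $\phi$ is continuous and not a polynomial, the functions $x\mapsto\phi(w\cdot x+b)$ span a dense subspace of $C(K)$ for every compact $K$ (Leshno et al., 1993).
- **(P3)** Hardy's inequalities: $\sum_{n\ge1}\big(\frac1n\sum_{j=1}^na_j\big)^2\le4\sum_ja_j^2$ and $\int_0^\infty\big(\frac1s\int_0^sa\big)^2ds\le4\int_0^\infty a^2$.

If $A$ is a power series with nonnegative coefficients and $A(1)<\infty$, then for $|u|\le z<1$,
$$|A'(u)|\le A'(z),\qquad A(1)-A(z)\ge(1-z)A'(z)+\tfrac12(1-z)^2A''(z).\tag{A1}$$

Since the activations are Lipschitz, $\chi$ and $v$ are bounded on $[q_0,\infty)$. Fix $\kappa\ge2$ with $1+\delta_l\le\kappa$ and $1+g_l\le\kappa$ for all $l$. Then
$$F_l'(1)=\frac{1+g_l}{1+\delta_l}\le\kappa,\qquad \frac{\delta_l}{\kappa}\le\frac{\delta_l}{1+\delta_l}\le\log(1+\delta_l)\le\delta_l.$$
The function $V$ is continuous and positive, so $T_L\to\infty$ implies $q_L\to\infty$. The letter $M$ denotes constants that may change from line to line.

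## A1 Nonlinearity across scales

**Lemma A1 (Linearity propagates to smaller scales).** *For every $R\ge2$ there is $M=M(k,R)$ such that, for $q/R\le p\le q/2$:*

(i) *$\eta(p)\le M\eta(q)$;*

(ii) *if $\eta(q)\le1/M$, then $|\log v(p)-\log v(q)|\le M\sqrt{\eta(q)}$.*

*Proof.* First consider one layer of the block. Write $\eta_i(q)=1-P_{i,q}'(0)$ and $v_i(q)=V_i(q)/q$, and let $q/R'\le p\le q$. Put $m=a_{i1}(q)/\sqrt q$ and
$$e(y)=\big(\sigma_b,\ \sigma_w(\phi_i(y)-my)\big)\in\mathbb R^2.$$
Let $\|\cdot\|_p$ be the $L^2$ norm under $\mathcal N(0,p)$. We have $\|e\|_q^2=\eta_i(q)V_i(q)$ and $\sigma_w^2m^2=(1-\eta_i(q))v_i(q)$.

The density of $\mathcal N(0,p)$ is at most $\sqrt{R'}$ times that of $\mathcal N(0,q)$. Since $\eta_i(p)$ is the error of the best linear fit,
$$\eta_i(p)V_i(p)\le\|e\|_p^2\le\sqrt{R'}\,\eta_i(q)V_i(q).$$
The triangle inequality gives $\big|\sqrt{V_i(p)}-\sigma_w|m|\sqrt p\big|\le\|e\|_p$. Dividing by $\sqrt{p\,v_i(q)}$ yields
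$$\big|\sqrt{v_i(p)/v_i(q)}-1\big|\le2R'\sqrt{\eta_i(q)}.$$
Hence, when $\eta_i(q)$ is small in terms of $R'$,
$$v_i(p)=v_i(q)\big(1+O(\sqrt{\eta_i(q)})\big),\qquad\eta_i(p)=O(\eta_i(q)).\tag{A2}$$

Next let $A=\sum a_nz^n$ and $B=\sum b_nz^n$ be pgfs. Then $(A\circ B)'(0)=\sum_na_n\,nb_0^{n-1}b_1$. For $n\ge2$ we have $nb_0^{n-1}b_1\le nb_0^{n-1}(1-b_0)\le\frac12$. Therefore
$$\tfrac12(1-a_1b_1)\le1-(A\circ B)'(0)\le1-a_1b_1.$$
Iterating gives
$$2^{-k}\max_i\eta_i(q^{(i-1)})\le\eta(q)\le\sum_i\eta_i(q^{(i-1)}).\tag{A3}$$

Suppose that $\eta(q)$ is small in terms of $k$ and $R$. By (A3), so is each $\eta_i(q^{(i-1)})$. Apply (A2) with $R'=2R$ successively for $i=1,\dots,k$. At each step,
$$p^{(i)}/q^{(i)}=(p/q)\big(1+O(\sqrt{\eta(q)})\big)\in[1/(2R),1],$$
which permits the next application. The case $i=k$ gives (ii). The bounds on $\eta_i(p^{(i-1)})$ and (A3) give (i). If $\eta(q)$ is not small, (i) follows from $\eta(p)\le1$. ∎

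Define the nonlinearity of layer $l$ by
$$\varepsilon_l=1-F_l'(0)=\frac{\delta_l}{1+\delta_l}\,\eta(q_{l-1})\le1-\frac1\kappa.$$

**Lemma A2.** *$\sum_l\varepsilon_l<\infty$ if and only if $\mathrm{NL}<\infty$. In that case $\eta(q)\to0$ as $q\to\infty$.*

*Proof.* For $q\in[2^n,2^{n+1})$, Lemma A1 gives $\eta(q)\le M\eta(2^{n+2})$. The layers with $q_{l-1}$ in this interval satisfy $\sum\log(1+\delta_l)\le\log(2\kappa)$. So $\mathrm{NL}<\infty$ implies both $\sum\varepsilon_l<\infty$ and $\eta(q)\to0$.

Conversely, let $2^{n+1}\ge q_0$ and $J_n=\{l:2^{n+1}\le q_{l-1}<2^{n+2}\kappa\}$. The variance enters this interval below $2^{n+1}\kappa$, so $\sum_{l\in J_n}\log(1+\delta_l)\ge\log2$. For $l\in J_n$, Lemma A1 gives $\eta(2^n)\le M\eta(q_{l-1})$. Hence
$$\eta(2^n)\le M\sum_{l\in J_n}\varepsilon_l.\tag{A4}$$
Each $l$ lies in a bounded number of the sets $J_n$, and summing over $n$ concludes. ∎

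## A2 Proof of Theorem 1

### A2.1 Collapse of the correlation kernel

Assume $\mathrm{NL}=\infty$, so that $\sum\varepsilon_l=\infty$. If $x'\ne\pm x$ lie on a sphere, then $|C_0(x,x')|<1$. By (A1), it suffices to show that $f_l'(z)\to0$ for each $z\in(0,1)$.

Write $c_l=f_l(z)$, $\xi_l=1-c_l>0$ and $D_l=f_l'(z)>0$. By (A1),
$$(1-z)D_l\le\xi_l\le1.\tag{A5}$$
Let $b_l$ be the sum of the coefficients of $F_l$ of degree at least $2$. For $j\ge2$ and $c\in[0,1)$ we have $1+c+\dots+c^{j-1}-jc^{j-1}\ge1-c$. Thus
$$\frac{\xi_l}{\xi_{l-1}}=\frac{1-F_l(c_{l-1})}{1-c_{l-1}}\ge F_l'(c_{l-1})+b_l\xi_{l-1}.$$
Using $D_l=F_l'(c_{l-1})D_{l-1}$ and (A5), we obtain
$$\frac{\xi_l}{D_l}\ge\frac{\xi_{l-1}}{D_{l-1}}+(1-z)\,b_l\xi_{l-1}^2.\tag{A6}$$
If $\sum b_l\xi_{l-1}^2=\infty$, then $D_l\le D_l/\xi_l\to0$.

Suppose instead that this sum is finite. Separating the linear term of $F_l$ gives
$$\xi_l-\xi_{l-1}\le b_l-\varepsilon_l\xi_{l-1}.\tag{A7}$$
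Convexity gives $\xi_l\le F_l'(1)\xi_{l-1}\le\kappa\xi_{l-1}$. Hence $\xi_l^2+\xi_l\xi_{l-1}+\xi_{l-1}^2$ lies between $\xi_{l-1}^2$ and $3\kappa^2\xi_{l-1}^2$. Multiplying (A7) by this quantity yields
$$\xi_l^3-\xi_{l-1}^3\le3\kappa^2b_l\xi_{l-1}^2-\varepsilon_l\xi_{l-1}^3.$$
The first term on the right is summable. Therefore $\xi_l$ converges and $\sum\varepsilon_l\xi_{l-1}^3<\infty$. Since $\sum\varepsilon_l=\infty$, the limit of $\xi_l$ is $0$. Then $D_l\to0$ by (A5). ∎

### A2.2 Collapse of the NTK

Let $k=1$ and $\mathrm{NL}=\infty$, and keep the notation above. On a sphere, $\Theta_l=\theta_l(z)$. Writing $P_l=P_{q_{l-1}}$, recursion (3) becomes
$$\theta_l=(1+\delta_l)(F_l'\circ f_{l-1})\,\theta_{l-1}+\delta_lq_{l-1}\,P_l\circ f_{l-1}.$$
The numbers $t_l=\theta_l(1)$ satisfy $t_l=(1+g_l)t_{l-1}+\delta_lq_{l-1}$, so $t_l\ge q_l$ by induction. The pgf $\bar\theta_l=\theta_l/t_l$ satisfies
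$$\bar\theta_l=(1-\pi_l)U_l\,\bar\theta_{l-1}+\pi_l\,P_l\circ f_{l-1},\tag{A8}$$
where
$$U_l=\frac{F_l'\circ f_{l-1}}{F_l'(1)},\qquad\pi_l=\frac{\delta_lq_{l-1}}{t_l}\le\frac{\delta_l}{1+g_l}.$$
We show that $\bar\theta_L'(z)\to0$ for each $z\in(0,1)$.

Fix $j$. For $L\ge j$, split $\bar\theta_L=H_L+S_L$, where $H_L=\bar\theta_j\prod_{l=j+1}^L(1-\pi_l)U_l$. Then $S_j=0$ and $S_l$ obeys (A8). Both parts have nonnegative coefficients. By the chain rule and Section A2.1, at every point of $(0,1)$,
$$H_L=\theta_j\,\frac{q_L}{t_Lq_j}\,\frac{f_L'}{f_j'}\le\frac{\theta_j}{q_j}\,\frac{f_L'}{f_j'}\longrightarrow0.$$
Convexity gives $H_L'(z)\le H_L(z')/(z'-z)$ for $z<z'<1$, so $H_L'(z)\to0$. It remains to show that $\sup_{L\ge j}S_L'(z)\to0$ as $j\to\infty$.

Set $\nu_l=F_l''(c_{l-1})D_{l-1}/F_l'(c_{l-1})$. By the chain rule, $f_j''(z)/f_j'(z)=\sum_{l\le j}\nu_l$.

*Case 1: $\sum\nu_l=\infty$.* We have $S_L=\tilde S\circ f_j$, where $\tilde S$ has nonnegative coefficients and $\tilde S(1)\le1$. Applying (A1) to $\tilde S$ and then to $f_j$ gives
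$$S_L'(z)\le\frac{D_j}{\xi_j}\le\frac{2}{(1-z)^2\sum_{l\le j}\nu_l},$$
which tends to $0$ with $j$.

*Case 2: $\sum\nu_l<\infty$.* We have $U_l'(z)\le\nu_l$. Also $P_l'(c)\le P_l'(0)+P_l''(c)\le1+P_l''(c)$ for $c\in[0,1)$, and
$$\pi_lP_l''\le\frac{\delta_l}{1+g_l}P_l''=\frac{F_l''}{F_l'(1)}.$$
Differentiating (A8) and using $U_l\le1$ and $S_{l-1}\le1$, we obtain
$$S_l'(z)\le(1-\pi_l)S_{l-1}'(z)+\pi_lD_{l-1}+2\nu_l.$$
Hence $S_L'(z)\le\sup_{l\ge j}D_l+2\sum_{l>j}\nu_l$, which tends to $0$ with $j$. This completes the proof of (a). ∎

### A2.3 Convergence when the total nonlinearity is finite

Now $\sum\varepsilon_l<\infty$. By (2), $f_l=(1-\varepsilon_l)f_{l-1}+\varepsilon_l\tilde f_l$ for some pgf $\tilde f_l$. The coefficients of $f_l$ therefore converge in $\ell^1$ to those of a pgf $f_\infty$, and $C_L$ converges uniformly.

Moreover $f_\infty-\rho f_1$ has nonnegative coefficients, where $\rho=\prod_{l\ge2}(1-\varepsilon_l)>0$. Since $f_1'(0)>0$, the limit is not constant.

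A non-affine Lipschitz function is not a polynomial, so it has infinitely many non-zero Hermite coefficients. If some $\phi_i$ is not affine, the same is then true of the Taylor coefficients of $P_{q_0}$, of $f_1$, and of $f_\infty$. If also $\sigma_b>0$, then $C_0$ is an affine function of $x\cdot x'$ with two positive coefficients. So $f_\infty(C_0)$ is a power series in $x\cdot x'$ whose coefficients are all positive.

If $\iint f_\infty(C_0)\,d\mu\,d\mu=0$, all moments of $\mu$ vanish, and hence $\mu=0$. Universality follows from (P1). ∎

## A3 Proof of Theorem 2 and its consequences

**Proof of Theorem 2.** Since $\eta(2^n)\to0$, Lemma A1(ii) applies with $q=2^n$ for all large $n$. Apply it to consecutive powers of $2$, and once more to compare $p\in(2^{m-1},2^m]$ with $2^{m+1}$. As $v$ is bounded below on compact intervals, we obtain
$$\log\frac1{v(p)}\le M+M\sum_{j=0}^{n+1}\sqrt{\eta(2^j)}\qquad(q_0\le p\le2^n).$$

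Let $n_L=\max\{1,\lceil\log_2q_L\rceil\}$. We have $T_L=\sum_{l\le L}\delta_l/v(q_{l-1})$ and $\sum_{l\le L}\delta_l\le\kappa\log(q_L/q_0)\le Mn_L$. Therefore
$$\log T_L\le u(n_L),\qquad u(n):=M\Big(1+\log n+\sum_{j=0}^{n+1}\sqrt{\eta(2^j)}\Big).$$
The function $u$ is nondecreasing and unbounded. By (P3) and $\mathrm{NL}<\infty$, we have $\sum_nu(n)^2/n^2<\infty$.

Define $\Gamma_1(t)=\min\{n\ge1:u(n)\ge t\}$, so that $n_L\ge\Gamma_1(\log T_L)$. Since $1/\Gamma_1(t)=\sum_{n:\,u(n)\ge t}\frac1{n(n+1)}$,
$$\int_1^\infty\frac{t\,dt}{\Gamma_1(t)}\le\sum_{n\ge1}\frac{u(n)^2}{2n(n+1)}<\infty.$$
Thus $\Gamma_1$ is admissible.

Finally, $\chi(q)\ge v(q)P_q'(0)=(1-\eta(q))v(q)$. By Lemma A2, $g_l\ge\delta_l/2$ as soon as $q_{l-1}$ exceeds a fixed threshold. For those layers $1+g_l\ge\sqrt{1+\delta_l}$, and so $G_L\ge\sqrt{q_L}/M$. Both $\log q_L$ and $\log G_L$ therefore exceed $n_L/4$ once $T_L$ is large. Take $\Gamma=\Gamma_1/4$. No constant depends on the scaling except through $\lambda_{\max}$. ∎

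**Proof of Corollary 1.** If $T_L\to\infty$, Theorems 1 and 2 give $\log G_L/(\log T_L)^2\to\infty$. This contradicts the assumed bound. ∎

**Proof of Proposition 1.** Let $\rho>0$ be the infimum, and use the notation of Section A2.1 for the network of depth $L$. By (A5), $\xi_l\ge(1-z)\rho$ for all $l\le L$, and $\xi_L/D_L\le1/\rho$. Summing (A6) bounds $\sum_{l\le L}b_l$ uniformly in $L$. Summing (A7) then bounds $\sum_{l\le L}\varepsilon_l$ uniformly in $L$.

Inequality (A4) holds for every $n$ with $2^{n+1}\ge q_0$ and $2^{n+2}\kappa\le q_L$. Since $q_L\to\infty$, it follows that $\mathrm{NL}<\infty$. The bound of Theorem 2 is uniform over scalings, so it applies to each network. ∎

## A4 Proof of Theorem 3

### A4.1 The activation

Extend $\Gamma$ by $\Gamma(1)$ on $[0,1]$ and define
$$w(t)=\min\Big\{\frac14,\ 16\int_{t/4}^\infty\frac{dr}{\Gamma(r)}\Big\}.$$
This function is positive, continuous and nonincreasing. It is integrable by admissibility and Fubini's theorem.

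Let $\psi$ be the inverse of $t\mapsto\int_0^tdr/w(r)$. Then $\psi$ is $C^1$, increasing, concave and unbounded, with
$$\psi(0)=0,\qquad\psi'=w\circ\psi\le\tfrac14,\qquad\int_0^\infty\psi'^2=\int_0^\infty w<\infty.$$
For large $t$ we have $w(2t)\ge16\int_{t/2}^tdr/\Gamma(r)\ge8t/\Gamma(t)$. Hence
$$\psi^{-1}(2t)\le\frac{2t}{w(2t)}\le\frac{\Gamma(t)}4.\tag{A9}$$
Put $\beta(s)=\psi(s)/s$. It is nonincreasing and at most $1/4$. It is square integrable by (P3), and so tends to $0$.

Define $\phi$ by (4). With $S=\log(1+y^2)$,
$$\phi'(y)=e^{-\psi(S)/2}\Big(1-\psi'(S)\frac{y^2}{1+y^2}\Big)\in(0,1].$$
So $\phi$ is odd, increasing and $1$-Lipschitz. It is not a polynomial, because $\phi'(0)=1$ and $\phi(y)/y\to0$ at infinity.

**Lemma A3.** *Fix $R\ge1$. Let $s=\log q\ge1$, $\ell=e^{-\psi(s)/2}$, $p\in[q/R,q]$ and $Y=\sqrt pZ$. Then, with $M$ independent of $p$ and $q$,*
$$\sigma_b+\|\phi(Y)-\ell Y\|_{L^2}\le M\beta(s)\,\ell\sqrt p,\qquad\|\phi'(Y)-\ell\|_{L^2}\le M\beta(s)\,\ell.$$

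*Proof.* Let $S=\log(1+Y^2)$ and $X=\log(2R)+|\log Z^2|$. Then $|S-s|\le X$, and $\mathbb E[(1+Z^2)(1+X)^2e^{X/4}]<\infty$.

By concavity, every chord of $\psi$ with an endpoint at $s$ has slope at most $\beta(s)$. Thus $|\psi(S)-\psi(s)|\le\beta(s)X\le X/4$. The ratio $\rho=e^{-\psi(S)/2}/\ell$ therefore satisfies
$$\rho\le e^{X/8},\qquad|\rho-1|\le\beta(s)Xe^{X/8}.$$
This bounds $\phi(Y)-\ell Y=\ell Y(\rho-1)$. The bound on $\sigma_b$ follows from $\ell\ge q^{-1/8}$ and $\beta(s)\ge\psi(1)/s$.

Next, $|\phi'(Y)/\ell-1|\le|\rho-1|+\rho\,\psi'(S)$. If $S\ge s/2$, then $\psi'(S)\le\beta(s/2)\le2\beta(s)$. Otherwise $X>s/2$, so $\psi'(S)\le X/(2s)\le M\beta(s)X$. Taking $L^2$ norms proves the second bound. ∎

### A4.2 Convergence of the correlation kernel

For this activation, $V$ is nondecreasing and $v$ is nonincreasing. Let $\bar x\in K$ have maximal norm, and let $\bar q_l=q_l(\bar x)$. By (1), for every $x\in K$ we have $q_l(x)\le\bar q_l$, and the ratio $\bar q_l/q_l(x)$ is nonincreasing in $l$. Hence
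$$\bar q_l/R\le q_l(x)\le\bar q_l,\qquad R=\bar q_0/\sigma_b^2.$$

Write $s_l=\log\bar q_l$, $\beta_l=\beta(s_{l-1})$ and $\tau_l=h_l\sigma_w^2e^{-\psi(s_{l-1})}$. Both $\beta_l$ and $\tau_l$ tend to $0$. All estimates below hold for large $l$, uniformly on $K$.

Fix $l$, and let $Y_x$ be the centred Gaussian process with covariance $Q_{l-1}$. Decompose
$$\phi(Y_x)=m_xY_x+e_x,\qquad m_x=\frac{\mathbb E[Y_x\phi(Y_x)]}{q_{l-1}(x)}=\mathbb E\,\phi'(Y_x).$$
By Gaussian regression of $Y_{x'}$ on $Y_x$, we have $\mathbb E[e_xY_{x'}]=0$ for all $x'$. Put $\alpha_x=\sqrt{h_l}\,\sigma_wm_x$. Lemma A3 gives
$$\alpha_x=\sqrt{\tau_l}\,(1+O(\beta_l)),\qquad\delta_l(x)=\alpha_x^2+O(\tau_l\beta_l^2),\qquad g_l(x)=\tau_l(1+O(\beta_l)).\tag{A10}$$

In particular $s_l-s_{l-1}\sim\tau_l$, so $\sum\tau_l=\infty$. For large $l$ and $s\in[s_{l-1},s_l]$ we have $\beta_l\le2\beta(s)$. Since $\beta\in L^2$, it follows that
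$$\sum_l\tau_l\beta_l^2<\infty.\tag{A11}$$

Recursion (3) now reads $C_l=A_lC_{l-1}+E_l$, where
$$A_l(x,x')=\frac{1+\alpha_x\alpha_{x'}}{\sqrt{(1+\delta_l(x))(1+\delta_l(x'))}},\qquad E_l(x,x')=\frac{h_l\big(\sigma_b^2+\sigma_w^2\mathbb E[e_xe_{x'}]\big)}{\sqrt{q_l(x)q_l(x')}}.$$
Both are continuous positive semidefinite kernels. Lemma A3 gives $E_l=O(\tau_l\beta_l^2)$. The identity
$$(1+\alpha_x^2)(1+\alpha_{x'}^2)=(1+\alpha_x\alpha_{x'})^2+(\alpha_x-\alpha_{x'})^2$$
and (A10) give $A_l=1+O(\tau_l\beta_l^2)$. By (A11), $C_l$ converges uniformly to a continuous kernel $C_\infty$.

### A4.3 Universality

The product $A=\prod_{l\ge2}A_l$ converges uniformly to a continuous kernel with positive diagonal. By the Schur product theorem and induction, $C_\infty-AC_1$ is positive semidefinite.

Expand $A(x,x')=\sum_i\zeta_i(x)\zeta_i(x')$ in an orthonormal basis of its RKHS. The $\zeta_i$ are continuous, and the convergence is uniform by Dini's theorem.

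Let $\mu\ne0$ be a finite signed measure on $K$. Since $\sum_i\zeta_i^2>0$ everywhere, the measure $\tilde\mu=\zeta_iq_1^{-1/2}\mu$ is non-zero for some $i$. Then
$$\iint C_\infty\,d\mu\,d\mu\ \ge\ \iint Q_1\,d\tilde\mu\,d\tilde\mu\ \ge\ h_1\sigma_w^2\,\mathbb E\Big(\int\phi(\omega\cdot x+b)\,d\tilde\mu(x)\Big)^2,$$
where $\omega\sim\mathcal N(0,\sigma_w^2I/d)$ and $b\sim\mathcal N(0,\sigma_b^2)$ are independent. The inner integral is continuous in $(\omega,b)$, and by (P2) it is not identically zero. The law of $(\omega,b)$ has full support, so the expectation is positive. By (P1), $C_\infty$ is universal.

### A4.4 Convergence of the NTK

Let $\hat\Theta_l(x,x')=\Theta_l(x,x')/\sqrt{q_l(x)q_l(x')}$. By Lemma A3,
$$h_l\Psi_{l-1}'=\alpha_x\alpha_{x'}+h_l\sigma_w^2\,\mathrm{Cov}\big(\phi'(Y_x),\phi'(Y_{x'})\big)=\alpha_x\alpha_{x'}+O(\tau_l\beta_l^2).$$
Also,
$$\frac{h_l\Psi_{l-1}}{\sqrt{q_l(x)q_l(x')}}=\frac{\alpha_x\alpha_{x'}\,C_{l-1}}{\sqrt{(1+\delta_l(x))(1+\delta_l(x'))}}+E_l=\tau_l\big(C_\infty+o(1)\big).$$
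Thus (3) becomes
$$\hat\Theta_l=\big(1+O(\tau_l\beta_l^2)\big)\hat\Theta_{l-1}+\tau_l\big(C_\infty+o(1)\big).$$
By (A11), the product of the first factors over $j<l\le L$ tends to $1$ as $j\to\infty$, uniformly in $L$. Since $\sum\tau_l=\infty$, we get $\hat\Theta_L/\sum_{l\le L}\tau_l\to C_\infty$ uniformly. As $C_\infty(x,x)=1$, it follows that $\bar\Theta_L\to C_\infty$ uniformly. This proves (a).

### A4.5 The gradient

By (A10) and $s_l-s_{l-1}\sim\tau_l$,
$$\sup_{x\in K}\log G_L(x)\le M+2s_L.$$
Consider the layers $l\le L$ with $\bar q_{l-1}\ge\bar q_L/(2\kappa)$. For large $L$, their increments $s_l-s_{l-1}$ sum to at least $\log2$. Since $\psi$ is Lipschitz, each increment is at most $Mh_le^{-\psi(s_L)}$. Hence $T_L\ge e^{\psi(s_L)}/M$.

For large $L$ this gives $\psi(s_L)\le2\log T_L$, and (A9) yields $s_L\le\Gamma(\log T_L)/4$. As $\Gamma$ tends to infinity, (b) follows. ∎

**Proof of Corollary 2.** For $a>1$, apply Theorem 3 with $\Gamma(t)=t^2(\log(e+t))^a$.

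For $a\le1$, suppose that there is no collapse. Theorems 1 and 2 give an admissible $\Gamma$ with $\Gamma(\log L)\le M(\log L)^2\log\log L$ for all large $L$. By monotonicity, $\Gamma(t)\le Mt^2\log t$ for all large $t$. Then $\int^\infty t\,dt/\Gamma(t)=\infty$, a contradiction. ∎
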